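# Viscosity approximation for variational inclusions with arbitrary step sizes and for mappings beyond Lipschitz pseudocontractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kangtunyakarn proved that a viscosity iteration in Hilbert space converges strongly to a common solution, assumed to exist, of infinitely many nonexpansive fixed point problems and finitely many variational inclusions. His theorem requires the step size $\eta$ to be less than twice each inverse-strong monotonicity constant $\delta$. We extend it to every $\eta>0$ and to classes $\mathcal L(\kappa)$, $\kappa\ge1$, whose union properly contains the Lipschitz pseudocontractions. Each mapping $T$ is replaced by an explicit mapping $T^\sharp$, which requires a value of $\kappa$ and at most $e^{C\sqrt\kappa}$ evaluations of $T$. Under the original hypotheses $T^\sharp=T$. The order of the exponent is optimal. In infinite dimensions, for $\kappa=\eta/(2\delta)\ge100$, a deterministic algorithm that accesses only the forward-backward mapping needs more than $e^{\sqrt\kappa/10}/6$ evaluations, in the worst case, to reach residual $1/8$ from distance one.

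**Keywords:** variational inclusion problem, fixed point, viscosity approximation, cohypomonotone operator, step size, oracle complexity

## 1 Introduction

Let $H$ be a real Hilbert space and let $F(T)$ denote the fixed point set of a mapping $T:H\to H$. We call $T$ *nonexpansive* if it is $1$-Lipschitz, and *pseudocontractive* if $I-T$ is monotone. A mapping $B:H\to H$ is *$\delta$-inverse-strongly monotone*, where $\delta>0$, if
$$\langle Bx-By,x-y\rangle\ge\delta\|Bx-By\|^2\qquad(x,y\in H).$$
It is *$\rho$-cohypomonotone*, where $\rho\geq0$, if this inequality holds with $-\rho$ in place of $\delta$.

For a maximal monotone operator $M:H\to2^H$, the *variational inclusion problem* asks for $u$ with $0\in Bu+Mu$. Its solution set is written $VI(H,B,M)$. For every $\eta>0$ this set is the fixed point set of the *forward-backward mapping*
$$G=J_{M,\eta}(I-\eta B),\qquad J_{M,\eta}=(I+\eta M)^{-1}.\tag{1.1}$$

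Given mappings $V_j$ and triples $(a_j,b_j,c_j)$ of nonnegative numbers with sum one, put
$$U_0=I,\qquad U_j=a_jV_jU_{j-1}+b_jU_{j-1}+c_jI.\tag{1.2}$$
The mapping $S=U_N$ is the *S-mapping* generated by $V_1,\dots,V_N$ [1]. For the triples $(\lambda_j,1-\lambda_j,0)$, the mapping $K_n=U_n$ is the *K-mapping* generated by $V_1,\dots,V_n$.

In 2011, extending a scheme of Marino and Xu [2], Kangtunyakarn [3] studied the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)\big(\gamma_nK_nx_n+(1-\gamma_n)Sx_n\big).\tag{1.3}$$
Here $A$ is strongly positive, $f$ is a contraction, $K_n$ is generated by nonexpansive mappings $T_i$, and $S$ is generated by $G_j=J_{M_j,\eta}(I-\eta B_j)$, where $B_j$ is $\delta_j$-inverse-strongly monotone and $\eta<2\delta_j$. He proved strong convergence to a common solution, assuming among other things that $\sum\lambda_i<\infty$ and that $\gamma_n$ converges in $(0,1)$.

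Conditions on the weights can now be relaxed by general methods; see Maingé [4], Aoyama and Kohsaka [5] and, for nested mappings, Sulaver [6]. The conditions on the mappings have been weakened in two directions.

Giselsson and Moursi [7] and Bartz, Dao and Phan [8] showed that a suitable relaxation of $G$ is averaged whenever $\eta<4\delta$. Beyond $4\delta$ no choice of weights rescues (1.3), as Example 3.3 shows.

Explicit strongly convergent methods are also known for Lipschitz pseudocontractions [9]. For cohypomonotone operators, Combettes and Pennanen [10] gave proximal methods, which presuppose that resolvents can be computed. If an $\ell$-Lipschitz, $\rho$-cohypomonotone operator can only be evaluated, the widest range known to us is $\rho\ell<1$, due to Alacaoglu, Kim and Wright [11].

In this article we pass both thresholds. For $\kappa\ge1$, let $\mathcal L(\kappa)$ be the class of mappings $T:H\to H$ such that, for all $x,y\in H$,
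$$\|g\|^2\le(1-\kappa)\langle g,h\rangle+\kappa\|g\|\,\|h\|,\qquad\text{where } h=x-y,\ g=Tx-Ty.\tag{1.4}$$
If $g\neq0$ and $\varphi$ is the angle between $g$ and $h$, this reads
$$\frac{\|g\|}{\|h\|}\le1+(\kappa-1)(1-\cos\varphi).\tag{1.5}$$
Thus $T$ may stretch a segment only if it also turns it. The class $\mathcal L(1)$ consists of the nonexpansive mappings. The union of the classes contains the Lipschitz pseudocontractions, all $T$ for which $I-T$ lies in the range $\rho\ell<1$, and all mappings (1.1) with $B$ inverse-strongly monotone and $\eta>0$.

For $T\in\mathcal L(\kappa)$ we construct a mapping $T^\sharp$ from at most $e^{C\sqrt\kappa}$ evaluations of $T$. Theorem 3.1 states that (1.3), formed with the mappings $T_i^\sharp$ and $G_j^\sharp$, converges strongly. It contains [3, Theorem 3.1] as a special case. Theorem 3.4 shows that, for deterministic algorithms in infinite dimensions, the order $\sqrt\kappa$ of the exponent cannot be reduced.

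The construction requires a valid value of $\kappa$, and its cost makes it a result about what evaluations can achieve rather than a practical method for large $\kappa$. If $B$ and all resolvents of $M$ are separately accessible, one can simply decrease $\eta$, or use a method such as [12]. The statements about large $\eta$ matter when $G$ is the only accessible object. We do not treat hypotheses imposed only at solutions, such as the weak Minty condition that [11] also covers.

Several ideas are borrowed. Inequality (1.5) is a condition on the scaled relative graph of Ryu, Hannah and Yin [13]. Continuation arguments for such graphs appear in [14], and nested continuation for monotone equations goes back to Gaponenko [15]. The last step in the definition of $T^\sharp$ is the relative error correction of Solodov and Svaiter [16]. The lower bound combines Nemirovsky's resisting oracle [17] with the link between Krylov methods and complex approximation [18].

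## 2 Preliminaries

We use the following standard facts [19].

- Resolvents are firmly nonexpansive.
- If $B$ is $\delta$-inverse-strongly monotone, then $I-2\delta B$ is nonexpansive.
- If $J$ is nonexpansive, then $F(J)$ is closed and convex, and $I-J$ is *demiclosed at zero*: $x_n\rightharpoonup x$ and $x_n-Jx_n\to0$ imply $x\in F(J)$.
- A variational inequality with a Lipschitz, strongly monotone operator on a nonempty closed convex set has exactly one solution.

For nonnegative $a,b,c$ with sum one,
$$\|ax+by+cw\|^2=a\|x\|^2+b\|y\|^2+c\|w\|^2-ab\|x-y\|^2-ac\|x-w\|^2-bc\|y-w\|^2.\tag{2.1}$$

For $x\ne y$, with $h,g$ as in (1.4), write $r=\|g\|/\|h\|$ and $u=1-\cos\varphi$, taking $u=0$ if $g=0$. Then (1.4) means $r\le1+(\kappa-1)u$, so the classes increase with $\kappa$. For real $s$,
$$\|sh-g\|^2=\big((s-r)^2+2sru\big)\|h\|^2.\tag{2.2}$$

**Lemma 2.1.** *Let $T\in\mathcal L(\kappa)$ and $D=I-T$.*

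*(a) Both $T$ and $D$ are $2\kappa$-Lipschitz.*

*(b) $\langle Dx-Dy,x-y\rangle\ge(1-\kappa/2)\|Dx-Dy\|^2$ for all $x,y\in H$.*

*(c) For all $x,y\in H$ and $s>1$,*
$$\|(sI-T)x-(sI-T)y\|\ge m(s)\|x-y\|,\qquad m(s)=\min\Big\{\frac{s-1}2,\ s\sqrt{\frac{s-1}{2\kappa}}\Big\}.$$

*Proof.* Since $u\le2$, we have $r\le2\kappa-1$, which gives (a).

Insert $\|g\|\|h\|\le\langle g,h\rangle+\frac12\|h-g\|^2$ in (1.4). This gives $\langle h-g,g\rangle\ge-\frac\kappa2\|h-g\|^2$. Adding $\|h-g\|^2$ yields (b).

For (c), use (2.2). If $r\le(s+1)/2$, then $(s-r)^2\ge(s-1)^2/4$. Otherwise $r>s/2$ and $\kappa u\ge r-1>(s-1)/2$, so $2sru\ge s^2(s-1)/(2\kappa)$. ∎

**Lemma 2.2.** *(a) If $B$ is $\delta$-inverse-strongly monotone, $M$ is maximal monotone and $\eta>0$, then the mapping (1.1) belongs to $\mathcal L(\max\{1,\eta/(2\delta)\})$.*

*(b) Every $L$-Lipschitz pseudocontraction belongs to $\mathcal L(L+1)$.*

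*(c) A mapping $T$ belongs to some $\mathcal L(\kappa)$ if and only if it is Lipschitz, $I-T$ is $\rho$-cohypomonotone for some $\rho\geq0$, and*
$$\inf_{x\ne y}\frac{\|(sI-T)x-(sI-T)y\|}{\|x-y\|}>0\quad\text{for every }s>1.\tag{2.3}$$

*(d) Condition (2.3) holds if $I-T$ is $\ell$-Lipschitz and $\rho$-cohypomonotone with $\rho\ell<1$.*

*Proof.* (a) Put $\kappa_0=\eta/(2\delta)$ and $V=I-2\delta B$, so that $I-\eta B=(1-\kappa_0)I+\kappa_0V$. Firm nonexpansiveness of the resolvent gives
$$\|g\|^2\le\langle g,(1-\kappa_0)h+\kappa_0(Vx-Vy)\rangle\le(1-\kappa_0)\langle g,h\rangle+\kappa_0\|g\|\|h\|.$$
The right-hand side is nondecreasing in $\kappa_0$.

(b) Pseudocontractivity says $r(1-u)\le1$. Hence $r-1\le ru\le Lu$.

(c) Necessity follows from Lemma 2.1. Conversely, suppose that $T$ has the three properties, with Lipschitz constant $L$, but lies in no $\mathcal L(n)$, $n\ge2$. Choose pairs with $r_n-1>(n-1)u_n$. Then $1<r_n\le L$ and $u_n\to0$. Along a subsequence, $r_n\to s\ge1$.

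If $s>1$, then (2.2) contradicts (2.3). Suppose $s=1$. Cohypomonotonicity gives
$$1-r_n+r_nu_n\ge-\rho\big((r_n-1)^2+2r_nu_n\big).$$
Dividing by $r_n-1$, we obtain
$$1\le\rho(r_n-1)+\frac{(2\rho+1)L}{n-1}\longrightarrow0,$$
which is a contradiction.

(d) Suppose (2.3) fails at $s=1+t$. Then there are pairs with $\|th+(h-g)\|/\|h\|\to0$. In the limit, the two hypotheses give $t\le\ell$ and $-t\ge-\rho t^2$. Thus $1\le\rho t\le\rho\ell$, a contradiction. ∎

The inclusions in (b) and (d) are proper. On $\mathbb C^2$, regarded as a real space, $T=\operatorname{diag}(2+i,-2)$ satisfies (1.4) with $\kappa=13$, as one checks in each coordinate and then by the Cauchy–Schwarz inequality. It is not pseudocontractive, and the best constants for $I-T$ are $\rho=1/2$ and $\ell=3$.

We now construct $T^\sharp$. Fix $\kappa>1$ and $T\in\mathcal L(\kappa)$. The equation $sy-Ty=v$ is easy to solve for large $s$, and we lower $s$ in steps. Put
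$$s_0=8\kappa,\qquad s_{j+1}=\max\Big\{s_j-\frac{m(s_j)}5,\ 1+\frac1\kappa\Big\},\qquad\sigma_j=s_j-s_{j+1},$$
and let $d$ be the first index with $s_d=1+1/\kappa$.

Since $m$ is increasing, each step of length $m(s_j)/5$ contributes at least $1/5$ to $\int ds/m(s)$. Therefore $d$ is finite, and
$$\frac{d-1}5\le\int_{1+1/\kappa}^{8\kappa}\frac{2\,ds}{s-1}+\sqrt{2\kappa}\int_1^\infty\frac{ds}{s\sqrt{s-1}}\le2\log(8\kappa^2)+\pi\sqrt{2\kappa}.\tag{2.4}$$

Define $P_j:H\times H\to H$, for $0\le j\le d$, by
$$P_0(y,v)=\frac{v+Ty}{s_0},\qquad P_{j+1}(y,v)=P_j(y',v+\sigma_jy'),\quad\text{where }y'=P_j(y,v+\sigma_jy).\tag{2.5}$$
One value of $P_j$ takes $2^j$ evaluations of $T$. Write $E_j(y,v)=s_jy-Ty-v$.

**Lemma 2.3.** *For $0\le j\le d$ and all $y,v\in H$,*
$$\|E_j(P_j(y,v),v)\|\le\tfrac14\|E_j(y,v)\|.$$

*Proof.* Let $y^+=P_0(y,v)$. Then $E_0(y^+,v)=Ty-Ty^+$ and $y-y^+=E_0(y,v)/s_0$. The case $j=0$ follows from Lemma 2.1(a).

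Assume the assertion for some $j<d$. Put $v'=v+\sigma_jy$, $y'=P_j(y,v')$ and $\varepsilon=\|E_{j+1}(y,v)\|$. Since $E_j(y,v')=E_{j+1}(y,v)$, the induction hypothesis gives $\|E_j(y',v')\|\le\varepsilon/4$. By Lemma 2.1(c),
$$m(s_j)\|y'-y\|\le\|E_j(y',v')-E_j(y,v')\|\le\tfrac54\varepsilon.$$
Now
$$E_{j+1}(y',v)=E_j(y',v')+\sigma_j(y-y'),\qquad\sigma_j\le m(s_j)/5,$$
so $\|E_{j+1}(y',v)\|\le\varepsilon/2$. The mapping $P_{j+1}$ performs this operation twice. ∎

**Definition 2.4.** Let $T\in\mathcal L(\kappa)$. If $\kappa=1$, put $T^\sharp=T$. If $\kappa>1$, let $q=\lceil2+\log_2\kappa\rceil$. Given $x\in H$, let $y$ be the result of applying $P_d(\cdot,x/\kappa)$ to $x$ exactly $q$ times, and put
$$T^\sharp x=x-\frac\kappa4\,(y-Ty).$$

For $\kappa>1$ this takes $q2^d+1$ evaluations of $T$. By (2.4), that number is at most $e^{C\sqrt\kappa}$ for an absolute constant $C$. All coefficients in the construction depend only on $\kappa$.

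**Lemma 2.5.** *Let $T\in\mathcal L(\kappa)$. Then $F(T)$ is closed and convex, and $I-T$ is demiclosed at zero. For $x\in H$ and $z\in F(T)$,*
$$\|x-Tx\|\le16\kappa\|x-T^\sharp x\|,\qquad\|T^\sharp x-z\|\le\|x-z\|.\tag{2.6}$$
*If $\kappa>1$, then moreover*
$$\|T^\sharp x-z\|^2\le\|x-z\|^2-\|x-T^\sharp x\|^2.\tag{2.7}$$

*Proof.* The case $\kappa=1$ is standard. Let $\kappa>1$ and $D=I-T$. Observe that
$$\kappa E_d(y,x/\kappa)=y+\kappa Dy-x.$$

By Lemma 2.3, the residuals of the iterates of $P_d(\cdot,x/\kappa)$ tend to zero. By Lemma 2.1(c), these iterates form a Cauchy sequence, and their limit is the only solution of $y+\kappa Dy=x$. Call this solution $Jx$. Lemma 2.1(b) gives
$$\|(y+\kappa Dy)-(y'+\kappa Dy')\|^2\ge\|y-y'\|^2+2\kappa\|Dy-Dy'\|^2,$$
so $J$ is nonexpansive. Also $F(J)=F(T)$, and
$$\|x-Jx\|=\|J(x+\kappa Dx)-Jx\|\le\kappa\|Dx\|.$$
The first two assertions therefore follow from the corresponding facts for $J$.

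Now let $y$ be as in Definition 2.4 and put $e=y+\kappa Dy-x$. Since $4^q\ge16\kappa^2$, Lemma 2.3 gives
$$\|e\|\le4^{-q}\kappa\|Dx\|\le\frac{\|Dx\|}{16\kappa}.$$
By Lemma 2.1(a),
$$\|Dx\|\le\|Dy\|+2\kappa\big(\kappa\|Dy\|+\|e\|\big)\le3\kappa^2\|Dy\|+\tfrac18\|Dx\|.$$
Hence
$$\|Dx\|\le4\kappa^2\|Dy\|,\qquad\|e\|\le\frac\kappa4\|Dy\|.$$
The first of these is the first inequality in (2.6). The second, with Lemma 2.1(b) and $Dz=0$, gives
$$\langle Dy,x-z\rangle=\langle Dy,y-z\rangle+\kappa\|Dy\|^2-\langle Dy,e\rangle\ge\Big(1-\frac\kappa2+\kappa-\frac\kappa4\Big)\|Dy\|^2\ge\frac\kappa4\|Dy\|^2.$$
Thus $\langle x-T^\sharp x,x-z\rangle\ge\|x-T^\sharp x\|^2$. This is equivalent to (2.7), which implies the second inequality in (2.6). ∎

The last lemma supplies the examples used in Section 3.

**Lemma 2.6.** *Let $\eta,\delta>0$ and $\kappa=\eta/(2\delta)$. Suppose that $\zeta=re^{i\varphi}$ satisfies $0<r\le1+(\kappa-1)(1-\cos\varphi)$. Put*
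$$B_0(\zeta)=\frac{1-e^{i\varphi}}{2\delta},\qquad M_0(\zeta)=\frac1\eta\Big(\frac{1-\eta B_0(\zeta)}{\zeta}-1\Big).$$
*Then $\operatorname{Re}B_0=\delta|B_0|^2$, $\operatorname{Re}M_0\ge0$ and $(1-\eta B_0)/(1+\eta M_0)=\zeta$.*

*Proof.* Both sides of the first identity equal $(1-\cos\varphi)/(2\delta)$. Since $1-\eta B_0=1-\kappa+\kappa e^{i\varphi}$, we have
$$\operatorname{Re}(1+\eta M_0)=\frac{\kappa-(\kappa-1)\cos\varphi}{r}\ge1.$$
The last identity follows from the definition of $M_0$. ∎

## 3 Main result

**Theorem 3.1.** *Let $H$ be a real Hilbert space. For $i\in\mathbb N$, let $T_i\in\mathcal L(\kappa_i)$, with arbitrary $\kappa_i\ge1$. For $j=1,\dots,N$, let $M_j:H\to2^H$ be maximal monotone, let $B_j:H\to H$ be $\delta_j$-inverse-strongly monotone, and let $\eta_j>0$ be arbitrary. Regard $G_j=J_{M_j,\eta_j}(I-\eta_jB_j)$ as a member of $\mathcal L(\max\{1,\eta_j/(2\delta_j)\})$. Assume that*
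$$\mathfrak F=\bigcap_{i=1}^\infty F(T_i)\cap\bigcap_{j=1}^NVI(H,B_j,M_j)\ne\emptyset.$$

*Let $K_n$ be the K-mapping generated by $T_1^\sharp,\dots,T_n^\sharp$ and numbers $\lambda_i\in(0,1)$. Let $S$ be the S-mapping generated by $G_1^\sharp,\dots,G_N^\sharp$, with $a_j\in(0,1)$ for $j<N$ and $a_N\in(0,1]$.*

*Let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. Let $f:H\to H$ be $\theta$-Lipschitz, and let $\gamma>0$ satisfy $\gamma\theta<\bar\gamma$. Suppose that $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy*

*(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;*

*(iii) $0<\liminf\gamma_n\le\limsup\gamma_n<1$.*

*Then, for every $x_1\in H$, the sequence (1.3) converges strongly to the unique $z\in\mathfrak F$ such that*
$$\langle(A-\gamma f)z,x-z\rangle\ge0\qquad(x\in\mathfrak F).\tag{3.1}$$

*Proof.* The operator $\Phi=A-\gamma f$ is strongly monotone with constant $\mu=\bar\gamma-\gamma\theta$ and Lipschitz with constant $\ell=\|A\|+\gamma\theta$. By Lemmas 2.2(a) and 2.5, $\mathfrak F$ is closed and convex. Hence (3.1) has a unique solution $z$. Put
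$$e_n=\gamma_nK_nx_n+(1-\gamma_n)Sx_n,\qquad y_n=\beta_nx_n+(1-\beta_n)e_n,$$
$$t_n=\|x_n-z\|^2,\qquad\Delta_n=t_n-\|y_n-z\|^2.$$
The proof has four steps.

**Step 1. A lower bound for $\Delta_n$.** Consider either of the two recursions (1.2), with $V_j=T_j^\sharp$ or $V_j=G_j^\sharp$. Put $u_{n,j}=U_jx_n$ and $\varepsilon_{n,j}=t_n-\|u_{n,j}-z\|^2$. Then $\varepsilon_{n,0}=0$, and (2.1) and (2.6) give
$$\varepsilon_{n,j}\ge(a_j+b_j)\varepsilon_{n,j-1}+a_jb_j\|V_ju_{n,j-1}-u_{n,j-1}\|^2+a_jc_j\|V_ju_{n,j-1}-x_n\|^2.\tag{3.2}$$
In particular, all $\varepsilon_{n,j}$ are nonnegative, including
$$\Delta_n^K=t_n-\|K_nx_n-z\|^2\quad\text{and}\quad\Delta_n^S=t_n-\|Sx_n-z\|^2.$$

The point $y_n$ is a convex combination of $x_n$, $K_nx_n$ and $Sx_n$. By (ii) and (iii), its three weights are eventually bounded away from zero. So (2.1) gives $\omega>0$ such that, for large $n$,
$$\Delta_n\ge\omega\big(\Delta_n^K+\Delta_n^S+\|K_nx_n-x_n\|^2+\|Sx_n-x_n\|^2\big)\ge\omega\|e_n-x_n\|^2.\tag{3.3}$$

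**Step 2. If $\Delta_n\to0$ and $x_n\rightharpoonup p$ along a subsequence, then $p\in\mathfrak F$ and $y_n\rightharpoonup p$ along it.** All limits in this step are taken along the subsequence. By (3.3), $y_n-x_n\to0$, so $y_n\rightharpoonup p$.

For each fixed $j$, we have $\varepsilon_{n,j}\to0$ in both recursions. Indeed, for the K-mapping (3.2) gives $\varepsilon_{n,j}\le\Delta^K_n$ when $n\ge j$. For the S-mapping it gives
$$\varepsilon_{n,j}\prod_{l=j+1}^N(a_l+b_l)\le\Delta_n^S,$$
and the product is positive.

We show by induction on $j$ that $u_{n,j}-x_n\to0$. This is trivial for $j=0$. Assume it for $j-1$. If $a_j<1$, then $b_j>0$ or $c_j>0$, and in either case (3.2) gives $V_ju_{n,j-1}-x_n\to0$. If $a_j=1$, we are at the last stage of the S-mapping. Then $V_ju_{n,j-1}=Sx_n$, and (3.3) gives the same conclusion. Thus $u_{n,j}-x_n\to0$.

We have also shown that $V_ju_{n,j-1}-u_{n,j-1}\to0$ and $u_{n,j-1}\rightharpoonup p$. By (2.6), the residual of $T_j$, or of $G_j$, at $u_{n,j-1}$ tends to zero. Demiclosedness gives $p\in F(T_j)$, or $p\in F(G_j)$, respectively. Hence $p\in\mathfrak F$.

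**Step 3. The basic recursion and boundedness.** We have $x_{n+1}=y_n-\alpha_nh_n$, where $h_n=Ae_n-\gamma f(x_n)$. Let $w_n=\|e_n-x_n\|$. Since $y_n$ lies between $x_n$ and $e_n$, we have $\|h_n-\Phi y_n\|\le\ell w_n$. Therefore
$$-2\langle h_n,y_n-z\rangle\le-\frac{3\mu}2\|y_n-z\|^2-2\langle\Phi z,y_n-z\rangle+\frac{2\ell^2}\mu w_n^2$$
and
$$\|h_n\|^2\le3\|\Phi z\|^2+3\ell^2\|y_n-z\|^2+3\ell^2w_n^2.$$

For large $n$, condition (i) gives
$$3\alpha_n\ell^2\le\frac\mu2,\qquad\alpha_n\mu\le\frac12,\qquad\frac{2\alpha_n\ell^2}{\mu}+3\alpha_n^2\ell^2\le\frac\omega4.$$
Put $\xi_n=-2\langle\Phi z,y_n-z\rangle+3\alpha_n\|\Phi z\|^2$. Expanding $\|y_n-z-\alpha_nh_n\|^2$ and using (3.3), we obtain, for large $n$,
$$t_{n+1}\le(1-\alpha_n\mu)(t_n-\Delta_n)+\tfrac14\Delta_n+\alpha_n\xi_n\le(1-\alpha_n\mu)t_n-\tfrac14\Delta_n+\alpha_n\xi_n.\tag{3.4}$$

Since $\|y_n-z\|^2\le t_n$, we have $\xi_n\le\mu t_n/2+C_1$, where $C_1=(2/\mu+3)\|\Phi z\|^2$. Hence, for large $n$,
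$$t_{n+1}\le(1-\alpha_n\mu/2)t_n+\alpha_nC_1\le\max\{t_n,2C_1/\mu\}.$$
So $\{x_n\}$, $\{y_n\}$ and $\{\xi_n\}$ are bounded.

**Step 4. Convergence.** Fix $\varepsilon>0$. We claim that
$$\alpha_n\xi_n-\tfrac14\Delta_n\le\alpha_n\varepsilon\quad\text{for all large }n.$$
Otherwise there is a subsequence along which $\alpha_n>0$, $\xi_n>\varepsilon$ and $\Delta_n<4\alpha_n\xi_n\to0$. We may assume that $x_n\rightharpoonup p$ along it. By Step 2 and (3.1),
$$\xi_n\to-2\langle\Phi z,p-z\rangle\le0,$$
which is a contradiction.

Now (3.4) gives $t_{n+1}-\varepsilon/\mu\le(1-\alpha_n\mu)(t_n-\varepsilon/\mu)$ for large $n$. Since $\sum\alpha_n=\infty$, it follows that $\limsup t_n\le\varepsilon/\mu$. As $\varepsilon$ was arbitrary, $x_n\to z$. ∎

If the $T_i$ are nonexpansive and $\eta_j\le2\delta_j$, we may take $T_i^\sharp=T_i$ and $G_j^\sharp=G_j$. The iteration is then exactly that of [3], so Theorem 3.1 contains the main theorem there. Lemma 2.2 gives the following further case.

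**Corollary 3.2.** *The conclusion of Theorem 3.1 holds, with the other hypotheses unchanged, if each $T_i$ is Lipschitz, satisfies (2.3) and has $I-T_i$ cohypomonotone, provided the $\kappa_i$ are chosen large enough. For an $L_i$-Lipschitz pseudocontraction one may take $\kappa_i=L_i+1$.*

For large step sizes, some change of the mappings $G_j$ is necessary.

**Example 3.3.** Let $\eta>4\delta$, so that $\kappa=\eta/(2\delta)>2$. Put $u=1-\cos\varphi$ and $\zeta=(1+(\kappa-1)u)e^{i\varphi}$. For small $\varphi>0$,
$$\operatorname{Re}\zeta=1+(\kappa-2)u-(\kappa-1)u^2>1.$$
Take $H=\mathbb C$, $N=1$, $T_i=I$, $f=0$ and $A=\bar\gamma I$. Let $B$ and $M$ be multiplication by the numbers in Lemma 2.6. Then $Gx=\zeta x$ and $\mathfrak F=\{0\}$.

If $S$ is generated by $G$ itself, step $n$ of (1.3) multiplies $x_n$ by
$$1+(1-\beta_n)(1-\gamma_n)a_1(\zeta-1)-\alpha_n\bar\gamma\big(1+(1-\gamma_n)a_1(\zeta-1)\big).$$
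Under (i)–(iii), the real parts of these factors have lower limit greater than one. For all but countably many $\bar\gamma\in(0,1)$, no factor vanishes. For such $\bar\gamma$ and $x_1\ne0$, we get $|x_n|\to\infty$.

We next show that an exponential cost cannot be avoided. A *deterministic algorithm with $k$ evaluations* of $G$ chooses points $x_1,\dots,x_{k+1}\in H$ and outputs $x_{k+1}$. Each $x_j$ is an arbitrary function of $Gx_1,\dots,Gx_{j-1}$. The algorithm may know $\eta$ and $\delta$.

**Theorem 3.4.** *Let $H$ be infinite-dimensional, let $\kappa=\eta/(2\delta)\ge100$, and let $k\le e^{\sqrt\kappa/10}/6$. For every deterministic algorithm with $k$ evaluations there are continuous affine operators $B$ and $M$ on $H$ with the following properties. The operator $B$ is $\delta$-inverse-strongly monotone, $M$ is maximal monotone, $VI(H,B,M)=\{z\}$ with $\|z\|=1$, and the output for $G=J_{M,\eta}(I-\eta B)$ satisfies*
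$$\|x_{k+1}-Gx_{k+1}\|\ge\|x_{k+1}-z\|>\tfrac18.$$

*Proof.* Put $w=10/\sqrt\kappa\le1$ and define the compact set
$$\Sigma=\{\zeta\in\mathbb C:2\le|\zeta|\le4\}\setminus\{\zeta:\operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|<w\}.$$
Let $\zeta=re^{i\varphi}\in\Sigma$. If $\operatorname{Re}\zeta\le0$, then $1-\cos\varphi\ge1$. Otherwise $1-\cos\varphi\ge\frac12\sin^2\varphi\ge w^2/32$. In both cases
$$(\kappa-1)(1-\cos\varphi)\ge\frac{99}{32}>r-1.$$
So Lemma 2.6 applies at every point of $\Sigma$.

**Step 1. Every complex polynomial $p$ of degree at most $k$ satisfies $|p(1)|\le e^2\max_\Sigma|p|$.** Normalize so that $\max_\Sigma|p|=1$. Let
$$\Omega=\{|\zeta|<2\}\cup\{0<\operatorname{Re}\zeta<3,\ |\operatorname{Im}\zeta|<w\},\qquad W(\zeta)=\exp\big(-e^{(\zeta-2)/w}\big).$$
If $\operatorname{Re}\zeta\le2$, then $e^{-1}\le|W(\zeta)|\le e$. If $|\operatorname{Im}\zeta|\le w$, then, since $\cos1>1/2$,
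$$|W(\zeta)|\le\exp\big(-\tfrac12e^{(\operatorname{Re}\zeta-2)/w}\big).$$

The boundary of $\Omega$ consists of an arc of the circle $|\zeta|=2$, two horizontal segments, and the vertical segment $\{\operatorname{Re}\zeta=3,\ |\operatorname{Im}\zeta|\le w\}$. The arc and the horizontal segments lie in $\Sigma$, so $|pW|\le e$ on them.

For the vertical segment we use Bernstein's lemma [20]. It states that a polynomial of degree at most $k$, bounded by one on $[-1,1]$, has modulus at most $\max_\pm|t\pm\sqrt{t^2-1}|^k$ at every $t\in\mathbb C$. Apply it with $t=\zeta+3$, noting that $[-4,-2]\subset\Sigma$. On the vertical segment $|t|\le7$, so $|p|\le15^k\le e^{3k}$ there. On the same segment,
$$|W|\le\exp\big(-\tfrac12e^{1/w}\big)\le e^{-3k}.$$

Thus $|pW|\le e$ on all of $\partial\Omega$. The maximum principle gives $|p(1)|\le e/|W(1)|\le e^2$.

**Step 2. A family of problems.** By Step 1 and the Hahn–Banach and Riesz theorems, evaluation at $1$ is represented on polynomials of degree at most $k$ by a complex measure on $\Sigma$ of total variation at most $e^2$. Let $\nu$ be its variation, normalized to be a probability measure. Then
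$$|p(1)|\le e^2\|p\|_{L^2(\nu)}\qquad(\deg p\le k).\tag{3.5}$$

Regard $H_0=L^2(\nu;\mathbb C)$ as a separable real Hilbert space. Let $\zeta$, $B_0$ and $M_0$ act on it by multiplication, and let $\mathbf 1$ be the constant function. For a real linear isometry $U:H_0\to H$, put $z=U\mathbf 1$, $\Pi=I-UU^*$ and
$$Bx=UB_0U^*(x-z)+\eta^{-1}\Pi x,\qquad Mx=UM_0U^*(x-z).$$
By Lemma 2.6 and the inequality $\eta\ge\delta$, the operator $B$ is $\delta$-inverse-strongly monotone. The operator $M$ is continuous and monotone, hence maximal monotone. Their forward-backward mapping is
$$Gx=z+U\zeta U^*(x-z)=UG_0U^*x,\qquad\text{where }G_0v=\zeta v+(1-\zeta)\mathbf 1.\tag{3.6}$$
Since $|1-\zeta|\ge1$ on $\Sigma$, we have $\|x-Gx\|\ge\|x-z\|$ for all $x$. In particular, $z$ is the only solution, and $\|z\|=1$.

**Step 3. The choice of $U$.** Let $\mathcal K_0=\{0\}$. For $j\ge1$, let $\mathcal K_j$ consist of the functions $(1-\zeta)Q(\zeta)$, where $Q$ is a real polynomial of degree less than $j$. Then $G_0\mathcal K_{j-1}\subset\mathcal K_j$.

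We define $U$ while running the algorithm. Suppose that $U$ has been defined on $\mathcal K_{j-1}$ and that the algorithm has chosen $x_1,\dots,x_j$, where $j\le k$. Extend $U$ isometrically to $\mathcal K_j$ so that $U(\mathcal K_j\ominus\mathcal K_{j-1})$ is orthogonal to $x_1,\dots,x_j$. Answer the query $x_j$ with $UG_0v_j$, where
$$v_j=(U|_{\mathcal K_{j-1}})^*x_j\in\mathcal K_{j-1}.$$
After the output has been chosen, extend $U$ to $H_0$ so that $U(\mathcal K_k^\perp)$ is orthogonal to $x_1,\dots,x_{k+1}$. All these extensions exist because $H$ is infinite-dimensional and $H_0$ is separable.

For the final $U$, we have $U^*x_j=v_j$ for $j\le k$. By (3.6), all answers were true values of $G$. Moreover $U^*x_{k+1}\in\mathcal K_k$, so
$$\mathbf 1-U^*x_{k+1}=p(\zeta)$$
for a polynomial $p$ of degree at most $k$ with $p(1)=1$. By (3.5),
$$\|x_{k+1}-z\|\ge\|p\|_{L^2(\nu)}\ge e^{-2}>\tfrac18.\qquad∎$$

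**Corollary 3.5.** *Let $H$ be infinite-dimensional, $\kappa\ge100$ and $0<\varepsilon\le1/8$. Let $n(\kappa,\varepsilon)$ be the least number of evaluations with which a deterministic algorithm finds $x$ with $\|x-Tx\|\le\varepsilon$ for every $T\in\mathcal L(\kappa)$ having a fixed point in the closed unit ball. Then, for an absolute constant $C$,*
$$\tfrac16e^{\sqrt\kappa/10}<n(\kappa,\varepsilon)\le e^{C\sqrt\kappa}\varepsilon^{-2}.$$
*The same bounds hold if $T$ is restricted to the mappings (1.1) with $B$ $\delta$-inverse-strongly monotone and $\eta=2\kappa\delta$. In particular, $\log n(\kappa,1/8)$ is of exact order $\sqrt\kappa$.*

*Proof.* The lower bound follows from Theorem 3.4 and Lemma 2.2(a).

For the upper bound, put $v_0=0$ and $v_{j+1}=T^\sharp v_j$. By (2.7), $\sum_j\|v_j-v_{j+1}\|^2\le1$. Among the indices $j<n$, choose one for which $\|v_j-v_{j+1}\|$ is smallest. By (2.6), $\|v_j-Tv_j\|\le16\kappa/\sqrt n$. Take $n=\lceil(16\kappa/\varepsilon)^2\rceil$ and use the bound on the cost of $T^\sharp$. ∎

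**Remark 3.6.** Whatever the value of $\kappa$, the mappings (3.6) are $4$-Lipschitz. They also satisfy $\|(I-G)x-(I-G)y\|\ge\|x-y\|$, so $I-G$ is $1$-cohypomonotone by the Cauchy–Schwarz inequality. Hence the number of evaluations in Corollary 3.5 cannot be bounded in terms of $\varepsilon$ and the Lipschitz and cohypomonotonicity constants alone. Some further quantitative hypothesis is needed, and (1.4) supplies one.
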